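# How Short Can the Cutoff Time Be? Tight Bounds for Fitness-Based Tuning of the Mutation Rate on Functions of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall, Oliveto and Sudholt showed that a configurator which compares best-found fitness values can tune the mutation rate $\chi/n$ of the (1+1) EA with a cutoff time far below the optimisation time. We determine how far the cutoff time can be lowered on functions of bounded degree, when the EA is initialised uniformly at random and $\chi$ ranges over a fixed finite grid.

Let $f$ be any non-constant function of degree $k$ in which each bit interacts with fewer than $s$ others. We prove that, for a constant $c>0$ and all cutoff times up to $cn/(k\sqrt s)$, the expected best fitness strictly increases with $\chi$. It therefore selects the largest available rate, whatever $f$ is. For constant $k$ and a constant number of runs per comparison, the configurator ParamRLS-F likewise needs a cutoff time of $\Omega(n/\sqrt s)$ to return any given smaller rate with probability above $0.68$. This gives $\Omega(\sqrt n)$ for every weighted Max-$k$-Sat instance and $\Omega(n)$ for every linear function.

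For a large enough constant $k$, both bounds are tight for every $s$. We also give quadratic functions on which any prescribed grid value $\chi^*\ge1$ is optimal, and on which ParamRLS-F finds it with probability $0.99$ for all cutoff times above a constant multiple of $\sqrt n$.

## 1 Introduction

The performance of a search heuristic depends on its parameters, and the task of setting them is often handed to an algorithm configurator. The configurator runs candidate settings, stops each run after a cutoff time $\kappa$, and compares the results. Its cost grows in proportion to $\kappa$, so one would like to know the smallest cutoff time at which the comparisons are still useful.

The answer depends on the performance metric. Hall, Oliveto and Sudholt established this first for the neighbourhood size of randomised local search [7], and then for the mutation rate $\chi/n$ of the (1+1) EA [8]. On Ridge, started at $0^n$, configurators that compare optimisation times need $\kappa=\Omega(n^2)$. Their configurator ParamRLS-F, which compares best-found fitness values, needs only $\kappa=O(n)$. On LeadingOnes the saving is much smaller, because short runs favour rates that are too high for a complete run.

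For the optimisation time metric, a general limit was found later. No unary unbiased algorithm can be tuned with $\kappa\le(n\ln n)/2$ on any function with up to an exponential number of optima [10]. We know of no comparable result for the fitness metric, which has been analysed one benchmark at a time. Other lower bounds for configurators concern the number of comparisons [9] or adversarial runtimes [14].

Related questions have been studied outside algorithm configuration. Fixed-budget and anytime analyses describe short runs on particular benchmarks and on linear functions [12, 15, 16]. Sutton, Whitley and Howe [20] treat all functions of bounded degree, but study a single mutation. Kelley [13] shows that the rate minimising the optimisation time can be close to $c/n$ for any $c\ge1$, which leaves open how long a run must be to reveal that rate.

In this paper we prove a general lower bound for the fitness metric and show that it is tight. We assume uniform initialisation and a fixed grid of values of $\chi$ with largest value $\phi\ge2$. The functions have degree at most $k$, each bit interacts with fewer than $s$ others, and the coefficients are arbitrary.

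We show that, for $\kappa\le cn/(k\sqrt s)$, the expected best fitness is strictly increasing in $\chi$ on every such non-constant function (Theorem 3.1). The preference of short runs for high rates, observed for LeadingOnes in [8], thus holds throughout this class. More runs or more training instances do not remove it. ParamRLS-F counts won runs instead of averaging, and requires a separate argument. For constant $k$ and a constant number of runs per comparison, it needs $\kappa=\Omega(n/\sqrt s)$ to return any given $\chi<\phi$ with probability above $0.68$ (Theorem 3.5).

Two constructions show that these bounds cannot be raised. The first is a quadratic function, Quota, on which any prescribed grid value $\chi^*\ge1$ is optimal. ParamRLS-F finds this value with probability close to 1 for every $\kappa\ge C\sqrt n$, even with one run per comparison (Theorem 4.1). Linear cutoff times are therefore not always needed. The second function, Terrace, has a large constant degree. Together with OneMax it matches both lower bounds, up to a constant factor, for every $s$ (Theorem 5.1). Proofs omitted from the main text are in the appendix.

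## 2 Preliminaries

We describe the configuration problem, the configurator, the target algorithm and the problem classes. We then list the known results that we use.

### 2.1 The Algorithm Configuration Problem

As in [8], fix integer constants $d\ge1$ and $\phi\ge2$, and let $\chi$ range over the grid
$$\Gamma=\{1/d,\,2/d,\,\dots,\,\phi\}.$$
We assume $n\ge4\phi$. All constants may depend on $d$ and $\phi$. A value is *optimal* if it minimises the expected optimisation time over $\Gamma$.

The configurator only sees runs of $\kappa\ge1$ iterations. We write $F_\kappa(\chi)$ for the expected best fitness in such a run. A configurator that averages fitness values estimates and maximises $F_\kappa$.

### 2.2 The Configurator: ParamRLS-F

ParamRLS-F [7, 8] starts from a uniformly random value in $\Gamma$. In each step it proposes to add or subtract $1/d$, each with probability $1/2$. A proposal outside $\Gamma$ loses automatically. Otherwise the two values are compared in $r$ pairs of independent runs.

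The *outcome* of a run is the pair
$$O=(\text{final fitness},\ -\text{time of the last improvement}),$$
where the time is $0$ if there was no improvement. In each pair of runs, the lexicographically larger outcome wins. The value with more wins is kept, and a fair coin breaks a draw. We write $\operatorname{cmp}(O,O')\in\{-1,0,1\}$ for the sign of the lexicographic comparison.

The following is a version of the hill-climbing argument in [8].

**Lemma 2.1.** *For every $\varepsilon>0$ there are constants $\varepsilon'>0$ and $j$ with the following property. Let $\chi^*\in\Gamma$, and suppose that of any two neighbouring values the one closer to $\chi^*$ wins a pair of runs with probability at least $1-\varepsilon'$. Then, for every $r$ and after any fixed number of at least $j$ comparisons, ParamRLS-F returns $\chi^*$ with probability at least $1-\varepsilon$.*

*Proof.* By Markov's inequality, the closer value loses a comparison with probability at most $2\varepsilon'$. Choose $j$ so that $j$ fair coins show at least $d\phi$ heads with probability at least $1-\varepsilon/2$, and let $\varepsilon'=\varepsilon/(4j)$. With probability at least $1-\varepsilon$, the last $j$ comparisons are all decided correctly and contain enough proposals towards $\chi^*$ to reach it. ∎

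### 2.3 The Target Algorithm: The (1+1) EA

Let $x^M$ denote $x\in\{0,1\}^n$ with the bits in $M$ flipped. The (1+1) EA draws $x_0$ uniformly at random. In iteration $t$ it draws a *mask* $M_t$ that contains each bit independently with probability $p=\chi/n$. It sets $x_t=x_{t-1}^{M_t}$ if this does not decrease $f$, and $x_t=x_{t-1}$ otherwise. Thus $F_\kappa(\chi)=\mathrm E f(x_\kappa)$.

### 2.4 Problem Classes

Every function $f:\{0,1\}^n\to\mathbb R$ has a unique expansion
$$f(x)=\sum_{A\subseteq[n]}\hat f(A)\,(-1)^{\sum_{i\in A}x_i}.$$
Its *degree* is the largest $|A|$ with $\hat f(A)\ne0$. Two bits *interact* if they lie in a common set $A$ with $\hat f(A)\neq0$. Let $\mathcal F(k,s)$ be the class of functions of degree at most $k$ in which every bit interacts with at most $s-1$ others.

The linear functions form $\mathcal F(1,1)$. Every weighted Max-$k$-Sat instance lies in $\mathcal F(k,n)$, and it lies in $\mathcal F(k,kD)$ if each variable occurs in at most $D$ clauses.

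Norms refer to the uniform distribution, so $\|g\|_q=(\mathrm E|g(x)|^q)^{1/q}$. We write $\sigma(g)$ for the standard deviation of $g(x)$, and define
$$D_ig(x)=g(x^{\{i\}})-g(x),\qquad \operatorname{Inf}_i(g)=\tfrac14\|D_ig\|_2^2=\sum_{A\ni i}\hat g(A)^2,\qquad I(g)=\sum_i\operatorname{Inf}_i(g).$$
If $g$ has degree at most $k$, then
$$\sigma(g)^2\le I(g)\le k\,\sigma(g)^2. \tag{1}$$

### 2.5 Tools

**(T1) Cotype 2 of the trace norm [21].** Let $\|\cdot\|_*$ be the sum of the singular values divided by the dimension. There is a universal constant $K_0$ such that $\sum_j\|A_j\|_*^2\le K_0^2\,\mathrm E\|\sum_j\xi_jA_j\|_*^2$ for all complex square matrices $A_j$ of equal size. Here the $\xi_j$ are independent uniform signs.

**(T2) Bernstein's inequality.** A complex trigonometric polynomial $h$ of degree at most $k$ satisfies $\sup|h'|\le k\sup|h|$.

**(T3) Hypercontractivity [18, Theorem 9.21].** If $g$ has degree at most $k$, then $\|g\|_4^2\le3^k\|g\|_2^2$.

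**(T4) Anti-concentration ([17, Theorem 2.1] combined with [2]).** Let $g$ be non-constant of degree at most $k$, with $\operatorname{Inf}_i(g)\le\alpha\,\sigma(g)^2$ for all $i$. Then, for all $\eta>0$,
$$\Pr\bigl(|g(x)|\le\eta\,\sigma(g)\bigr)=O\bigl(k\alpha^{1/(8k)}+k\eta^{1/k}\bigr).$$

**(T5) Drift theorems [5, 11].** Let $\Phi\ge0$ be a function of the current search point. If its expected decrease is at least $c$ whenever $\Phi>0$, then it reaches $0$ in expected time at most $\mathrm E\Phi(x_0)/c$. If its expected decrease is at least $c\,\Phi$ and its positive values are at least 1, then the expected time is at most $(1+\ln\max\Phi)/c$.

**(T6) Unique optima [19, 23].** For constant $\chi$, the expected optimisation time of the (1+1) EA on any function with a unique optimum is at least $(1-o(1))\,(e^\chi/\chi)\,n\ln n$.

## 3 Tuning the (1+1) EA for Functions of Low Degree

Throughout this section, let $u=\kappa\sqrt s/n$. We show that for small $u$ the gain of a run is governed by the drift of its first iteration.

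### 3.1 Analysis of the Expected Best Fitness

**Theorem 3.1.** *There is a constant $c>0$, depending only on $d$ and $\phi$, such that the following holds for all $k$ and $s$. If $f\in\mathcal F(k,s)$ is non-constant and $1\le\kappa\le cn/(k\sqrt s)$, then $F_\kappa$ is strictly increasing on $\Gamma$.*

The same then holds for the average of $F_\kappa$ over any training set of such functions.

Let $g_M(x)=f(x^M)-f(x)$ and $y^+=\max\{y,0\}$. The *initial drift* is $\mu_\chi=\mathrm E\,g_{M_1}(x_0)^+$. On every function, it grows by a fixed factor from one grid value to the next.

**Lemma 3.2.** *Let $\beta=e^{-4\phi}/(d\phi)$. For every non-constant $f$ and all $a<b$ in $\Gamma$, we have $\mu_b\ge(1+\beta)\mu_a>0$.*

Later iterations are harder to analyse, because selection steers the search point in a way that depends on $f$. We avoid this dependence by letting an adversary set all bits that have appeared in a mask so far. The next lemma limits what the adversary can achieve. It is stated in the $L^1$ norm because the drift is an $L^1$ quantity.

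**Lemma 3.3.** *There is a universal constant $K$ such that the following holds. Let $g$ have degree at most $k$ and depend on at most $m$ bits. Let $x$ be uniform, and let $S$ be an independent random set containing each bit independently with probability $\rho$. Then*
$$\mathrm E\max_{S'\subseteq S}\bigl|g(x^{S'})-g(x)\bigr|\le\bigl(e^{Kk\rho\sqrt m}-1\bigr)\|g\|_1 .$$

We use this to compare the true gain $G_\chi$ of a run with the gain $H_\chi$ obtained by applying every mask to the initial point:
$$G_\chi=f(x_\kappa)-f(x_0)=\sum_{t=1}^\kappa g_{M_t}(x_{t-1})^+,\qquad H_\chi=\sum_{t=1}^\kappa g_{M_t}(x_0)^+ .$$
Note that $\mathrm EH_\chi=\kappa\mu_\chi$.

**Lemma 3.4.** *Let $f\in\mathcal F(k,s)$ and $ku\le1$. With implied constants depending only on $\phi$:*

1. $\mathrm E|G_\chi-H_\chi|=O(ku)\,\kappa\mu_\chi$;
2. $\operatorname{Var}H_\chi=O(ku)\,\sigma(f)^2$.

*Proof of Theorem 3.1.* We have $ku\le c$. By Lemma 3.4(1), we can choose $c\le1$ so small that $|\mathrm EG_\chi-\kappa\mu_\chi|\le(\beta/4)\kappa\mu_\chi$ for all $\chi\in\Gamma$. For $a<b$, Lemma 3.2 then gives
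$$F_\kappa(b)-F_\kappa(a)\ge\bigl((1-\beta/4)(1+\beta)-(1+\beta/4)\bigr)\kappa\mu_a>0.\qquad∎$$

### 3.2 Analysis of ParamRLS-F

A larger mean does not imply more won runs, since the mean may be dominated by rare flips of heavily weighted bits. Nevertheless, the same threshold applies.

**Theorem 3.5.** *For every $k$ there is a constant $C$ such that the following holds. Let $f\in\mathcal F(k,s)$ and $0<\varepsilon\le1/2$. Let ParamRLS-F use $r$ runs per comparison and a cutoff time $\kappa\le(\varepsilon/r)^C\,n/\sqrt s$.*

1. *In a comparison of any two values in $\Gamma$, the smaller one wins with probability at most $1/2+\varepsilon$.*
2. *If $\varepsilon\le0.02$, then after any fixed number of comparisons each value $\chi<\phi$ is returned with probability at most $0.68$.*

By Lemma 3.4, the larger rate typically gains more than the smaller one, unless both gains are tiny compared with $\sigma(f)$. Tiny gains could still decide a run if the fitness values were clustered. We rule this out by first revealing a few influential bits, which a short run is unlikely to touch. The next lemma is a variant of the regularity lemma of Diakonikolas, Servedio, Tan and Wan [3], and its proof follows their approach.

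**Lemma 3.6.** *For every $k$ there is a constant $C'$ such that the following holds. Let $g$ have degree at most $k$, let $0<\varepsilon\le1/2$, and put $\eta=\varepsilon^{C'}$. There is a decision tree of depth at most $\varepsilon^{-C'}$ such that, for uniform $x$,*
$$\Pr\bigl(\sigma_x>0\ \text{and}\ |g(x)|\le\eta\,\sigma_x\bigr)\le\varepsilon .$$
*Here $\sigma_x$ is the standard deviation of $g$ on the leaf containing $x$.*

We can now show that, against any fixed opponent, the larger rate almost never does worse.

**Lemma 3.7.** *For every $k$ there is a constant $C$ such that the following holds. Let $f\in\mathcal F(k,s)$, $0<\varepsilon\le1/2$ and $u\le\varepsilon^C$. Let $O_a$ and $O_b$ be the outcomes of runs with values $a<b$ in $\Gamma$ that share their initial point and use independent masks. Then, for every fixed outcome $o$,*
$$\Pr\bigl(\operatorname{cmp}(O_b,o)<\operatorname{cmp}(O_a,o)\bigr)\le\varepsilon .$$

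*Proof.* Let $\theta$ be the fitness component of $o$. Apply Lemma 3.6 to $f-\theta$ with error $\varepsilon/3$. This gives a number $\eta$ and a tree of some depth $h$.

Given the leaf of $x_0$, let $f'$ be obtained from $f$ by substituting the values of the queried bits. We regard $f'$ as a function on $\{0,1\}^n$ that ignores these bits. Then $f'\in\mathcal F(k,s)$, and the bits of $x_0$ on which it depends are still uniform. Consider the two runs on $f'$ with the same initial point and masks as on $f$. In the rest of the proof, $G_\chi$, $m_\chi:=\kappa\mu_\chi$ and $\sigma$ refer to $f'$.

Put $\zeta=\beta\eta/9$. We exclude three events.

- Some mask of either run contains a queried bit. This has probability at most $2h\phi\kappa/n\le2h\phi u$.
- We have $\sigma>0$ and $|f(x_0)-\theta|\le\eta\sigma$. This has probability at most $\varepsilon/3$.
- We have $|G_\chi-m_\chi|>\zeta(m_\chi+\sigma)$ for some $\chi\in\{a,b\}$. On each leaf, Lemma 3.4 gives $\mathrm E|G_\chi-m_\chi|=O(\sqrt{ku})(m_\chi+\sigma)$. So this has probability $O(\sqrt{ku}/\zeta)$.

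Both $h$ and $1/\eta$ are at most $(3/\varepsilon)^{C'}$. For $C$ large enough, we therefore have $ku\le1$ and each event has probability at most $\varepsilon/3$.

Suppose none of them occurs. Then the runs on $f$ and on $f'$ coincide. If $\sigma=0$, then $O_a=O_b$. If $G_b>G_a$, then $O_b>O_a$. In the remaining case, $\sigma>0$ and
$$(1-\zeta)m_b-\zeta\sigma\le G_b\le G_a\le(1+\zeta)m_a+\zeta\sigma .$$
Since $m_b\ge(1+\beta)m_a$ and $\zeta(2+\beta)\le\beta/2$, this implies $m_a\le4\zeta\sigma/\beta$. Hence
$$0\le G_b\le G_a\le9\zeta\sigma/\beta=\eta\sigma<|f(x_0)-\theta| .$$
Both final fitness values thus lie strictly on the same side of $\theta$, and $\operatorname{cmp}(O_b,o)=\operatorname{cmp}(O_a,o)$. ∎

*Proof of Theorem 3.5.* Let $a<b$, and let $O_{a,i}$ and $O_{b,i}$ be the outcomes in the $i$-th pair of runs. Add an imaginary run with value $a$ and outcome $O'_i$, started from the same point as the $i$-th run of $b$.

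Condition on the outcomes $O_{a,i}$ and apply Lemma 3.7 with error $\varepsilon/r$ to each pair. With probability at least $1-\varepsilon$,
$$\sum_i\operatorname{cmp}(O_{b,i},O_{a,i})\ge\sum_i\operatorname{cmp}(O'_i,O_{a,i}).$$
The left-hand side decides the comparison. The right-hand side is symmetric about $0$, because the $O'_i$ and $O_{a,i}$ are independent and identically distributed. So $b$ wins with probability at least $1/2-\varepsilon$.

For the second claim, let $\pi_t$ be the probability that $\chi<\phi$ is the current value after $t$ comparisons. By the first claim, $\chi$ is left with probability at least $0.24$. It is entered from any other value with probability at most $1/2$. Therefore $\pi_{t+1}\le0.76\,\pi_t+(1-\pi_t)/2$. Since $\pi_0\le1/2$, induction gives $\pi_t\le0.68$. ∎

On every linear function with non-zero weights, $\chi=1$ is optimal for large $n$ [23]. On each of these functions, a cutoff time of $\Omega(n)$ is thus needed to identify it, whether by expected fitness or by ParamRLS-F with constant $r$.

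## 4 Tuning the (1+1) EA for Quota

We now show that a cutoff time of order $\sqrt n$ can suffice. A random bit string is only $O(\sqrt n)$ flips away from satisfying a constant number of balance constraints. Once these hold, they penalise high mutation rates in much the same way as Ridge does.

Fix $\chi^*\in\Gamma$ with $\chi^*\ge1$, and a small constant $\delta$ such that $m=1/\delta$ is an integer. Take $N=\lfloor\delta n\rfloor$ *objective bits*, and $m$ further disjoint blocks of $\ell=2\lfloor(1-\delta)n/(2m\chi^*)\rfloor$ bits each. Any other bits are ignored. Let $Z(x)$ count the zeros among the objective bits, and let $Y_j(x)$ be the number of ones in block $j$ minus $\ell/2$. Define
$$\mathrm{Quota}(x)=-Z(x)-n\sum_{j=1}^mY_j(x)^2 .$$
This function lies in $\mathcal F(2,n)$. The same analysis covers OneMax, which we need in Section 5. We shift it by a constant, so that it equals $-Z(x)$ with $N=n$.

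**Theorem 4.1.** *Consider either Quota with $\delta$ small enough and $T=\sqrt n$, or OneMax with $\chi^*=1$ and $T=n$. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$:*

1. *$\chi^*$ is the unique optimal value in $\Gamma$;*
2. *for every $\kappa\ge CT$ and every $r\ge1$, after any fixed number of at least $C$ comparisons, ParamRLS-F returns $\chi^*$ with probability at least $1-\varepsilon$.*

From now on, $O(\delta)$ denotes a term whose absolute value is at most $\delta$ times a constant depending only on $d$ and $\phi$, once $n$ is large. Other implied constants may depend on $\delta$.

Let $\lambda=\lambda(\chi)=\chi e^{-\chi/\chi^*}$. This is strictly increasing up to $\chi^*$ and strictly decreasing afterwards. Define the *good set* $\mathcal G$ as $\{Y_1=\dots=Y_m=0\}$ for Quota, and as $\{Z\le\delta n\}$ for OneMax. In both cases $f\le-Z$, with equality on $\mathcal G$, and the maximum of $f$ is $0$. Let $\tau$ be the time at which the EA enters $\mathcal G$, and write $Z_t=Z(x_t)$.

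**Lemma 4.2.** *The EA never leaves $\mathcal G$, and $\mathrm E\tau=O(T)$. For OneMax, $\tau=O(n)$ with probability $1-o(1)$. Inside $\mathcal G$, the decrease of $Z$ in one iteration is non-negative, has mean $(\lambda+O(\delta))Z/n$, and has second moment $O(Z/n)$.*

It follows that $Z$ decays exponentially at a rate close to $\lambda$, and that this is already visible after $O(T)$ iterations.

**Lemma 4.3.** *There is a positive $\zeta=O(\delta)$ such that the following holds for all $t\ge1$, where $v=t/n$.*

1. *We have $x_t\in\mathcal G$ and $|\ln(2Z_t/N)+\lambda v|\le\zeta v$, except with probability*
$$\Pr(\tau>\delta t)+O\!\left(\frac{e^{(\lambda+\zeta)v}}{n\min\{1,v^2\}}\right).$$
2. $\mathrm E[Z_t\mathbf 1_{\tau\le\delta t}]\le(N/2)\,e^{-(\lambda-\zeta)v}$.

*Proof of Theorem 4.1.* We may assume that $\zeta$ also bounds the $O(\delta)$ term in Lemma 4.2. Choose $\delta$ so small that distinct values of $\lambda$ on $\Gamma$ differ by at least $4\zeta$. Take $a,b\in\Gamma$ with $\lambda(a)>\lambda(b)$, and set
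$$\bar\lambda=\frac{\lambda(a)+\lambda(b)}2,\qquad t^*=\left\lceil\frac{n\ln n}{\bar\lambda}\right\rceil,\qquad t=\min\{\kappa,t^*\},\qquad z=\frac N2e^{-\bar\lambda t/n}.$$

We claim that the following holds at time $t$, except with probability $O(T/t+n/t^2)+o(1)$:

> The run of $a$ is in $\mathcal G$ and has $Z_t<z$, while the run of $b$ has $Z_t>z$.

Markov's inequality gives $\Pr(\tau>\delta t)=O(T/t)$. For $b$ we use Lemma 4.3(1). Its second error term is $O(n/t^2)$ if $v\le1$. It is $o(1)$ if $v>1$, since $\lambda(b)+\zeta\le\bar\lambda-\zeta$ and $t\le t^*$. For $a$, Lemma 4.3(1) gives the same error bounds as long as $v\le\sqrt{\ln n}$. For larger $v$, Lemma 4.3(2) gives $\Pr(Z_t\ge z,\ \tau\le\delta t)\le e^{-\zeta v}=o(1)$. This proves the claim.

If $t=\kappa$, the claim implies that $a$ ends with the higher fitness. If $t=t^*$, then $z<1$, so at time $t^*$ the run of $a$ has found an optimum and the run of $b$ has not. Then $a$ wins for every $\kappa\ge t^*$, if necessary by the time of the last improvement.

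For large $n$ we have $t\ge CT\ge C\sqrt n$. Hence $a$ wins a pair of runs with probability $1-O(1/C)-o(1)$, and Lemma 2.1 yields the second statement.

The claim for $t=t^*$ also shows that the expected optimisation time of $b$ is at least $(1-o(1))t^*$. By Lemma 4.2 and (T5), that of $a$ is at most $O(T)+n(1+\ln n)/(\bar\lambda+\zeta)$, which is smaller. Taking $a=\chi^*$ proves the first statement. ∎

**Remark.** The lower bounds of Section 3 need a restriction on the degree. Take Quota on $n'$ bits and replace each bit by the parity of $j$ new bits, so that $n=jn'$. The parities evolve as a (1+1) EA on $n'$ bits with mutation probability
$$\tfrac12\bigl(1-(1-2\chi/n)^j\bigr)=\bigl(\chi-O(1/n')\bigr)/n' .$$
For large $n'$ the deviation is absorbed by the $O(\delta)$ terms, so the proof above still applies. The new function has degree $2j$, and a cutoff time of $O(\sqrt{n/j})$ suffices. If $n'$ is a large constant, this cutoff time is constant.

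## 5 Tuning the (1+1) EA for Terrace

Theorem 4.1 matches the bound for ParamRLS-F at $s=1$ and $s=n$. At the price of a larger degree, we now match both lower bounds for all $s$.

**Theorem 5.1.** *For every $\varepsilon>0$ there are constants $k$ and $C$ such that the following holds. For all large $n$ and every $1\le s\le n$, there are a function $f\in\mathcal F(k,s)$ and a cutoff time $\kappa\le Cn/\sqrt s$ for which:*

1. *$\chi=1$ is the unique optimal value in $\Gamma$;*
2. *$F_\kappa(a)>F_\kappa(b)$ for all $a,b\in\Gamma$ with $ae^{-a}>be^{-b}$, so $F_\kappa$ is unimodal with its maximum at $1$;*
3. *for every $r\ge1$, after any fixed number of at least $C$ comparisons, ParamRLS-F returns $\chi=1$ with probability at least $1-\varepsilon$.*

The construction uses the fact that flips of heavily weighted bits hide flips of lightly weighted ones from selection. This effect also underlies the hard monotone functions of [4]. A block of light bits advances at a speed roughly proportional to $\lambda=\chi e^{-\chi}$. We reward the distance it has travelled by a staircase with nearly flat treads and short, very steep rises.

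Let $\varepsilon'<1$ be as in Lemma 2.1. We choose the constants $\delta$, $B$, $k$, $L$ and $s_0$ in this order. The constant $\delta$ is small, with $1/\delta$ an integer, and
$$B=\bigl(2+12(\phi+1)/\delta^2\bigr)/\varepsilon' .$$

Sort the distinct values of $\lambda$ on $\Gamma$. Centre a closed interval of length $\delta$ at the midpoint of each two consecutive values, and let $\mathcal I$ be the union of these intervals. Choose a polynomial $P$ with the following properties.

- $P'\ge1/4$ everywhere, and $P'(y)\to\infty$ as $y\to\infty$.
- $P'\le1/2$ on $[-2\phi-2,\,2\phi+2]\setminus\mathcal I$.
- $P$ rises by at least $B$ across each interval of $\mathcal I$.

To obtain $P$, take a continuous function that vanishes outside $\mathcal I$ and is large enough on the middle half of each interval. By the Weierstrass theorem, some polynomial $Q$ is within $1/2$ of it on $[-2\phi-2,2\phi+2]$. Set $P'=1/4+Q^2$, and let $k$ be the degree of $P$.

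Suppose that $s_0\le s\le\delta n$. Take $m=\lfloor\delta n/s\rfloor$ disjoint blocks of $s$ bits, and let $Y_j$ be the number of ones in block $j$ minus $s/2$. Call the other bits *linear*. Give them weights $w_i\in\{1,\dots,1/\delta\}$, using each weight at most $\lceil\delta n\rceil$ times. With $R=L\sqrt s$, define
$$\mathrm{Terrace}(x)=\sum_{i\text{ linear}}w_ix_i+R\sum_{j=1}^mP\bigl(Y_j(x)/R\bigr),\qquad\kappa=\bigl\lceil2Ln/\sqrt s\,\bigr\rceil .$$
This function lies in $\mathcal F(k,s)$ and is strictly increasing in every bit.

In the next three lemmas, $\delta$ is small enough, $L$ is large enough, and $s_0$ is large enough in terms of $L$. We first bound the drift of one block. Let $Z_j=s/2-Y_j$ be its number of zeros, and put $\nu=s/n$.

**Lemma 5.2.** *Given the current search point, let $\Delta_j$ be the change of $Y_j$ in one iteration. Then $\mathrm E|\Delta_j|\le\phi\nu$ and $\mathrm E\Delta_j^2=O(\nu)$. Moreover:*

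1. *if $Y_j\le\delta s$, then $\mathrm E\Delta_j\ge(\lambda-O(\delta))Z_j/n$;*
2. *if $|Y_j|\le\delta s$ and $P'\le1/2$ on $[(Y_j-1)/R,(Y_j+1)/R]$, then $\mathrm E\Delta_j\le(\lambda+O(\delta))\nu/2$.*

The rises are so short that they hardly affect the distance travelled.

**Lemma 5.3.** *There is a positive $\zeta=O(\delta)$ such that, for each block $j$, the expected distance of $P(Y_j(x_\kappa)/R)$ from the interval $[P(\lambda-\zeta),P(\lambda+\zeta)]$ is at most 1.*

The same speed also governs a complete run.

**Lemma 5.4.** *The expected optimisation time on Terrace is at most $(n\ln n)/(\lambda-O(\delta))$.*

*Proof of Theorem 5.1.* First let $s_0\le s\le\delta n$, and let $f$ be Terrace. For small $\delta$, the first statement follows from Lemma 5.4 for $\chi=1$ and from (T6) for all other values.

Now let $\lambda(a)>\lambda(b)$. For small $\delta$, a whole interval of $\mathcal I$ lies between $\lambda(b)+\zeta$ and $\lambda(a)-\zeta$. Thus
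$$P(\lambda(a)-\zeta)-P(\lambda(b)+\zeta)\ge B.$$
The final fitness of $a$ minus that of $b$ is therefore at least $mRB-X$. Here $X\ge0$ is the sum, over both runs, of two errors:

- $R$ times the sum over all blocks of the distances in Lemma 5.3;
- the absolute deviation of the final linear part from $\frac12\sum_iw_i$.

The linear part initially has standard deviation at most $\sqrt n/\delta\le\kappa/\delta$. Its expected absolute change during a run is at most $\phi\kappa/\delta$. Since $m\ge\delta n/(2s)$ and $\kappa\le3Ln/\sqrt s$, we have $mR\ge\delta\kappa/6$. Hence
$$\mathrm EX\le2mR+2(\phi+1)\kappa/\delta\le\varepsilon'mRB .$$
This proves the second statement. By Markov's inequality, $a$ wins a pair of runs with probability at least $1-\varepsilon'$, and Lemma 2.1 gives the third.

If $s>\delta n$, use the construction with block size $\lfloor\delta n\rfloor$. This changes $n/\sqrt s$ by only a constant factor.

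If $s<s_0$, use OneMax with $\kappa=C_0n$ for a large integer constant $C_0$. Theorem 4.1 gives the first and third statements. By Lemmas 4.2 and 4.3(1), the run of $a$ leads by $\Omega(n)$ with probability $1-o(1)$. Since fitness values differ by at most $n$, the second statement follows. ∎

## 6 Conclusions

Comparing fitness values allows much shorter cutoff times than comparing optimisation times [8], and we have determined the limit of this saving on functions of bounded degree. With uniform initialisation and a fixed grid, cutoff times below a small multiple of $n/\sqrt s$ make the expected best fitness rank the mutation rates in the same order on every non-constant instance. With a constant number of runs, ParamRLS-F then cannot reliably return any rate but the largest. At a large multiple of $n/\sqrt s$, there are instances of constant degree on which both methods identify the optimal rate, although it is not the largest.

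Three questions remain open. Our bound for ParamRLS-F weakens polynomially with the number of runs, whereas Theorem 3.1 does not, and we do not know whether this loss is necessary. We have not determined the best dependence on the degree. Finally, Theorem 5.1 uses a large degree and one particular cutoff time. It would be interesting to match both bounds for all $s$ with quadratic functions.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.2

Let $h_\theta$ be the indicator function of $\{f>\theta\}$. For uniform $x$ and a random mask $M$,
$$\mu_\chi=\int\Pr\bigl(f(x)\le\theta<f(x^M)\bigr)\,d\theta=\int\sum_A\hat h_\theta(A)^2\bigl(1-(1-2p)^{|A|}\bigr)\,d\theta .$$
So $\mu_\chi$ is a non-negative combination of the functions $q_j(\chi)=1-(1-2\chi/n)^j$ for $1\le j\le n$. The coefficients do not depend on $\chi$, and they are not all zero because $f$ is non-constant.

On $[0,\phi]$ we have $q_j\le2\phi j/n$. Since $n\ge4\phi$, we also have $q_j'\ge(2j/n)e^{-4\phi}$ there. As $b-a\ge1/d$, it follows that $q_j(b)-q_j(a)\ge\beta q_j(a)>0$. ∎

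### A.2 Proof of Lemma 3.3

We first show that, with $K=2K_0$, every $g$ of degree at most $k$ satisfies
$$\sum_j\|D_jg\|_1^2\le K^2k^2\|g\|_1^2. \tag{2}$$
The matrix rotation used below is due to Ben Efraim and Lust-Piquard [1]. It is combined with Bernstein's inequality in [22] to obtain gradient bounds in $L^q$ for $q\ge2$. See [6] for related inequalities.

Consider matrices indexed by $\{0,1\}^n$. The norm $\|\cdot\|_*$ is unitarily invariant, and $\|\operatorname{diag}(g)\|_*=\|g\|_1$. Let $X_j$ be the permutation matrix that flips bit $j$, and let $J_j=\operatorname{diag}((-1)^{x_j})$. For signs $\xi_j$, put
$$U(\theta)=\exp\Bigl(\frac{\mathrm i\theta}2\sum_j\xi_jX_j\Bigr),\qquad\Psi(\theta)=U(\theta)\operatorname{diag}(g)\,U(\theta)^{-1}.$$
The matrix $U(\theta)$ is unitary, so $\|\Psi(\theta)\|_*=\|g\|_1$ for all real $\theta$.

The $X_j$ commute with each other. Each $X_j$ anticommutes with $J_j$ and commutes with $J_l$ for $l\ne j$. Hence
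$$U(\theta)J_jU(\theta)^{-1}=(\cos\theta+\mathrm i\,\xi_j\sin\theta\,X_j)J_j .$$
Since $\operatorname{diag}(g)=\sum_A\hat g(A)\prod_{j\in A}J_j$, the function $\Psi$ is a trigonometric polynomial of degree at most $k$ with matrix coefficients. Applying (T2) to its image under each linear functional of norm 1 gives $\|\Psi'(0)\|_*\le k\|g\|_1$. Moreover,
$$\Psi'(0)=\frac{\mathrm i}2\sum_j\xi_j\bigl(X_j\operatorname{diag}(g)-\operatorname{diag}(g)X_j\bigr)=\frac{\mathrm i}2\sum_j\xi_j\operatorname{diag}(D_jg)X_j .$$
As $\|\operatorname{diag}(D_jg)X_j\|_*=\|D_jg\|_1$, averaging over the signs and using (T1) proves (2).

Now write $D_A=\prod_{i\in A}D_i$ and $a_l=\sum_{|A|=l}\|D_Ag\|_1$. Each $D_Ag$ has degree at most $k$ and depends on at most $m$ bits. By (2) and the Cauchy–Schwarz inequality,
$$l\,a_l\le\sum_{|A|=l-1}\sum_j\|D_jD_Ag\|_1\le Kk\sqrt m\;a_{l-1}.$$
Thus $a_l\le(Kk\sqrt m)^l\|g\|_1/l!$.

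Finally, $g(x^{S'})=\sum_{A\subseteq S'}D_Ag(x)$. The maximum in the lemma is therefore at most $\sum_{\emptyset\ne A\subseteq S}|D_Ag(x)|$. This sum has expectation $\sum_{l\ge1}\rho^la_l$, which gives the claim. ∎

### A.3 Proof of Lemma 3.4

*Part 1.* The points $x_{t-1}$ and $x_0$ differ only on $S=M_1\cup\dots\cup M_{t-1}$. This set contains each bit independently with some probability $\rho\le\kappa\phi/n$, and $S$, $x_0$ and $M_t$ are independent. The function $g_M$ has degree at most $k$ and depends on at most $|M|s$ bits. Given $M_t=M$, Lemma 3.3 therefore yields
$$\mathrm E\bigl|g_M(x_{t-1})-g_M(x_0)\bigr|\le\bigl(e^{ku\,K\phi|M|}-1\bigr)\|g_M\|_1\le ku\,e^{K\phi|M|}\sum_{i\in M}\|D_if\|_1 .$$
The last step uses two facts. By convexity, $e^{vy}-1\le v(e^y-1)$ for $v\in[0,1]$. Flipping the bits of $M$ one at a time shows that $\|g_M\|_1\le\sum_{i\in M}\|D_if\|_1$.

For each bit $i$,
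$$\mathrm E\bigl[\mathbf 1_{i\in M}\,e^{K\phi|M|}\bigr]\le p\,e^{K\phi}\exp(\phi e^{K\phi})=O(p).$$
So each iteration contributes $O(ku)\,p\sum_i\|D_if\|_1$ to $\mathrm E|G_\chi-H_\chi|$. Counting only masks of size 1 gives
$$\mu_\chi\ge\tfrac12p(1-p)^{n-1}\sum_i\|D_if\|_1\ge\tfrac12e^{-2\phi}p\sum_i\|D_if\|_1 .$$
Summing over the $\kappa$ iterations proves the claim.

*Part 2.* Write $\sigma=\sigma(f)$ and $\psi(x)=\mathrm E_M\,g_M(x)^+$. Given $x_0$, the summands of $H_\chi$ are independent with mean $\psi(x_0)$. By the law of total variance,
$$\operatorname{Var}H_\chi\le\kappa\,\mathrm E_M\|g_M\|_2^2+\kappa^2\sigma(\psi)^2 .$$
For the first term,
$$\mathrm E_M\|g_M\|_2^2=4\sum_A\hat f(A)^2\Pr(|A\cap M|\text{ is odd})\le4kp\sigma^2 .$$

For the second term, note that $|D_j\psi|\le\mathrm E_M|D_jg_M|$ pointwise. The function $D_jg_M$ vanishes unless $M$ contains $j$ or a bit interacting with $j$, which has probability at most $sp$. By the Cauchy–Schwarz inequality, $\operatorname{Inf}_j(\psi)\le sp\,\mathrm E_M\operatorname{Inf}_j(g_M)$. Summing over $j$ and using (1), we get
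$$\sigma(\psi)^2\le spk\,\mathrm E_M\|g_M\|_2^2\le4k^2sp^2\sigma^2 .$$
Altogether, $\operatorname{Var}H_\chi\le4(\phi ku+\phi^2k^2u^2)\sigma^2$. ∎

### A.4 Proof of Lemma 3.6

By (T4), there are $\alpha,\eta_0\in(0,1]$, both of the form $\varepsilon^{O_k(1)}$, such that
$$\Pr\bigl(|g|\le\eta_0\,\sigma(g)\bigr)\le\varepsilon/2 \tag{3}$$
whenever $g$ is non-constant of degree at most $k$ and all its influences are at most $\alpha\sigma(g)^2$. By Chebyshev's inequality, (3) also holds if $g$ is non-constant and $|\mathrm Eg|\ge\gamma\sigma(g)$, where $\gamma=1+\sqrt{2/\varepsilon}$.

Call a function *settled* if it is constant or satisfies (3). An unsettled function $g$ thus has two properties:

- some bit $i$ has $\operatorname{Inf}_i(g)>\alpha\sigma(g)^2\ge(\alpha/k)I(g)$;
- $\|g\|_2^2\le(1+\gamma^2)\sigma(g)^2\le(1+\gamma^2)I(g)$.

The tree stops at a node if the restricted function is settled. Otherwise it queries a bit $i$ as in the first property. Fixing this bit replaces the coefficient of each $A\not\ni i$ by $\hat g(A)\pm\hat g(A\cup\{i\})$. The expected value of $I$ after the query is therefore
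$$I(g)-\operatorname{Inf}_i(g)\le(1-\alpha/k)I(g).$$

Let $h=\lceil(k/\alpha)\ln(2k(1+\gamma^2))\rceil$. Start at any unsettled node, and denote its function again by $g$. Let $U$ be the event that the next $h$ nodes on the path are all unsettled. By the second property and (1),
$$\mathrm E[\mathbf 1_U\,g^2]\le(1+\gamma^2)(1-\alpha/k)^hI(g)\le\tfrac12\|g\|_2^2 .$$
The Cauchy–Schwarz inequality and (T3) now give
$$\tfrac12\|g\|_2^2\le\mathrm E[\mathbf 1_{\bar U}\,g^2]\le\sqrt{\Pr(\bar U)}\;3^k\|g\|_2^2 .$$
So each phase of $h$ queries reaches a settled node with probability at least $9^{-k}/4$.

Cut the tree off after $\lceil4\cdot9^k\ln(2/\varepsilon)\rceil$ phases. An unsettled leaf is then reached with probability at most $\varepsilon/2$, and the settled leaves contribute at most $\varepsilon/2$ by (3). For $C'$ large enough, the depth is at most $\varepsilon^{-C'}$ and $\varepsilon^{C'}\le\eta_0$. ∎

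## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.2

*Quota.* Let $V=\sum_jY_j^2$. Since $V$ is an integer and $0\le Z<n$, every increase of $V$ is rejected and every decrease is accepted. In particular, $\mathcal G$ is never left.

If $V>0$, some block has $|Y_j|\ge\sqrt{V/m}$. With probability at least $(\ell/2)p(1-p)^{n-1}=\Omega(1)$, the mask consists of a single bit holding the majority value of that block. Then $V$ drops by $2|Y_j|-1\ge|Y_j|$, so $\sqrt V$ drops by at least $1/(2\sqrt m)$. Initially $\mathrm E\sqrt V\le\sqrt n$, and (T5) gives $\mathrm E\tau=O(\sqrt n)$.

An offspring of a point in $\mathcal G$ lies in $\mathcal G$ with some probability $q$, independently of the flips among the objective bits. It does so if no block is touched. Otherwise it needs at least two flips in some block. Therefore
$$(1-p)^{m\ell}\le q\le(1-p)^{m\ell}+m(\ell p)^2,$$
which gives $q=e^{-\chi/\chi^*}+O(\delta)$. The expected decrease of $Z$ lies between $qZp(1-p)^{N-1}$ and $qZp$. Both bounds are $(\lambda+O(\delta))Z/n$.

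*OneMax.* Here $Z$ never increases. Outside $\mathcal G$, each iteration decreases it with probability $\Omega(1)$. At most $n$ decreases are needed, so $\tau=O(n)$ in expectation and, by a Chernoff bound, with probability $1-o(1)$.

A flipped zero can contribute to a decrease only if no one-bit flips or another zero flips. So the expected decrease lies between $Zp(1-p)^{n-1}$ and $Zp\bigl((1-p)^{n-Z}+Zp\bigr)$. Inside $\mathcal G$, both bounds are $(\lambda+O(\delta))Z/n$.

For both functions, the decrease inside $\mathcal G$ lies between $0$ and the number of flipped zeros among the objective bits. Its second moment is thus at most $Zp(1+\phi)$. ∎

### B.2 Proof of Lemma 4.3

Let $t_0=\lfloor\delta t\rfloor$ and $w=\delta\min\{1,v\}$.

*The first $t_0$ iterations.* For $b\in\{0,1\}$, let $U_b$ count the objective bits that start with value $b$ and lie in none of the first $t_0$ masks. Then $U_0\le Z_{t_0}\le N-U_1$. Each $U_b$ is binomial with mean $Nq/2$, where $q=(1-p)^{t_0}\ge e^{-2\phi\delta v}$. Using $2-y\le1/y$ for $y>0$, we obtain
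$$\mathrm EZ_{t_0}\le(N/2)\,e^{2\phi\delta v}. \tag{4}$$
By Chebyshev's inequality, both $U_b$ are at least $(1-w)Nq/2$, except with probability $O(1/(w^2nq))$. In that case the same inequality $2-y\le1/y$ gives
$$|\ln(2Z_{t_0}/N)|\le-\ln\bigl((1-w)q\bigr)=O(\delta)\,v. \tag{5}$$

*The remaining iterations.* Condition on a history up to time $t_0$ with $x_{t_0}\in\mathcal G$. For $i\ge t_0$, Lemma 4.2 lets us write
$$\mathrm E[Z_{i+1}\mid x_i]=(1-\lambda_i/n)Z_i,$$
where $\lambda_i=\lambda+O(\delta)$ is determined by $x_i$. Iterating the upper bound over $t-t_0\ge(1-\delta)t$ steps and using (4) proves the second claim.

For the first claim, let $\Pi_i=\prod_{j=t_0}^{i-1}(1-\lambda_j/n)$. Then $W_i=Z_i/\Pi_i$ is a martingale, and
$$|\ln\Pi_t+\lambda v|=O(\delta)\,v. \tag{6}$$
Choose a constant $\lambda'=\lambda+O(\delta)$ such that $1-\lambda_i/n\ge e^{-\lambda'/n}$ always holds. The second moment bound of Lemma 4.2 gives
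$$\mathrm E(W_{i+1}-W_i)^2=O(1/n)\,\mathrm E\bigl[Z_i/\Pi_{i+1}^2\bigr]=O(1/n)\,Z_{t_0}\,e^{\lambda'(i-t_0)/n}.$$
Summing over $i$ yields $\operatorname{Var}W_t=O(Z_{t_0}e^{\lambda'v})$. Hence $|W_t-Z_{t_0}|\le wZ_{t_0}$, except with probability $O(e^{\lambda'v}/(w^2Z_{t_0}))$. Combining this with (5), (6) and $Z_t=W_t\Pi_t$ proves the first claim. ∎

## C Omitted Proofs from Section 5

### C.1 Proof of Lemma 5.2

Let $F$ be the number of flips in block $j$. It is binomial with mean $\chi\nu$, and $|\Delta_j|\le F$. This gives both moment bounds. Since $\nu\le\delta$, masks with $F\ge2$ contribute at most $\mathrm E[F(F-1)]=O(\delta)\nu$ to $\mathrm E|\Delta_j|$.

Now consider masks with $F=1$. Let $A^+$ be the probability of acceptance when the flipped bit is a zero, and $A^-$ when it is a one. These masks contribute
$$p(1-p)^{s-1}\bigl(Z_j(A^+-A^-)-2Y_jA^-\bigr) \tag{7}$$
to $\mathrm E\Delta_j$.

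*Part 1.* Fix the flips outside the block. If flipping a one is accepted, then so is flipping a zero. If there are no outside flips, only the latter is accepted. Hence $A^+-A^-\ge(1-p)^{n-s}$. Substituting this into (7), and using $Y_j\le\delta s$ and $Z_j\ge(1/2-\delta)s$, proves the claim.

*Part 2.* A single flip in the block now changes the fitness by at most $1/2$, while the linear part is an integer. The direction of the flip can therefore affect acceptance in only three cases.

- There is no outside flip. This has probability $(1-p)^{n-s}$.
- Another block is touched. This has probability at most $\delta\phi$.
- Some linear bit flips, but the change $D$ of the linear part is zero.

In the last case, removing a flipped linear bit $i$ from the mask leaves a mask with $|D|=w_i$. The probability of this case is thus at most
$$\frac p{1-p}\sum_i\Pr(|D|=w_i)\le2p\lceil\delta n\rceil=O(\delta).$$
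So $A^+-A^-\le(1-p)^{n-s}+O(\delta)$. Substituting into (7) and using $|Y_j|\le\delta s$ proves the claim. ∎

### C.2 Proof of Lemma 5.3

We may assume that $L\ge2\phi/\delta$, and that $s_0$ is so large that $(2\phi+1)R\le\delta s$. Note that $2R\le\nu\kappa\le2R+1$.

Write $Y_j(x_t)=A_t+W_t$, where $A_t$ is the sum of the first $t$ conditional expected increments. Then $W_t$ is a martingale with $W_0=Y_j(x_0)$. By Lemma 5.2, $\mathrm EW_\kappa^2\le s/4+O(R)$. By Doob's maximal inequality, $|W_t|\le\delta R$ holds for all $t\le\kappa$, except with probability $O(1/L)$.

Assume that it holds. Since $|A_t|\le\phi\nu\kappa$, we have $|Y_j(x_t)|\le(2\phi+1)R\le\delta s$ throughout. By Lemma 5.2(1), every increment of $A_t$ is at least $(\lambda-O(\delta))\nu/2$, which is positive.

If $A_t/R$ is at distance more than $2\delta$ from $\mathcal I$, then Lemma 5.2(2) applies, and the next increment is at most $(\lambda+O(\delta))\nu/2$. The exceptional values of $A_t$ form at most $d\phi$ intervals of length $5\delta R$. Since $A_t$ increases in steps of at most $\phi\nu$, the exceptional increments sum to at most $d\phi(5\delta R+\phi\nu)=O(\delta)R$. Consequently,
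$$|Y_j(x_\kappa)/R-\lambda|\le\zeta$$
for some $\zeta=O(\delta)$, and the distance in the lemma is zero.

It remains to bound the contribution of the excluded event. The value $|Y_j(x_\kappa)|$ is at most $|Y_j(x_0)|$ plus the total number of flips in the block, which is binomial with mean $O(R)$. As $R\ge\sqrt s$, each fixed moment of $Y_j(x_\kappa)/R$ is bounded independently of $L$, $s$ and $n$. By the Cauchy–Schwarz inequality, the expected distance is $O(L^{-1/2})$, with a constant depending on $\delta$ and $P$. This is at most 1 for large $L$. ∎

### C.3 Proof of Lemma 5.4

Let $Z=\sum_jZ_j$, and let $V$ be the total weight of the linear bits that are zero. We use the potential
$$\Phi=Z/\delta^2+V .$$

*Drift of $V$.* Single-bit flips decrease $V$ by $p(1-p)^{n-1}V$ in expectation. An accepted step can increase $V$ only if a zero in some block flips, which has probability at most $pZ$. Independently of this, the flipped linear bits have expected total weight at most $\phi/\delta$. The expected decrease of $V$ is thus at least
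$$(\lambda-O(\delta))V/n-\phi pZ/\delta\ \ge\ (\lambda-O(\delta))V/n-\delta\phi p\,\Phi .$$

*Drift of $Z$.* For blocks with $Y_j\le\delta s$, Lemma 5.2(1) gives an expected decrease of $Z_j$ of at least $(\lambda-O(\delta))Z_j/n$. For blocks with $Y_j>\delta s$, single-bit flips give the same amount, and we must subtract the expected loss from steps that lower $Y_j$.

Choose $s_0$ so large that $P'\ge\delta^{-2}$ on $[(\delta s-1)/R,\infty)$. Lowering such a $Y_j$ then costs at least $\delta^{-2}$ in fitness. It is accepted only if a zero in another block flips, or if linear zeros of total weight at least $\delta^{-2}$ flip. This event is independent of the flips in block $j$. By Markov's inequality, its probability is at most
$$pZ+\delta^2pV=\delta^2p\,\Phi .$$
The expected loss over all such blocks is therefore at most $msp\cdot\delta^2p\,\Phi\le\delta^3\phi p\,\Phi$.

Adding the two estimates, the expected decrease of $\Phi$ is at least $(\lambda-O(\delta))\Phi/n$. The potential vanishes only at the optimum, and its positive values lie in $[1,n/\delta^2]$. The claim follows from (T5) for large $n$. ∎
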